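# Non-Inherited Circuits in Projections of Arbitrary Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a polyhedron $Q$ projects linearly onto a polyhedron $P$, a circuit of $P$ is called inherited if it is the image of a circuit of $Q$. Borgwardt and Brugger constructed pairs for which inheritance fails, and asked which $Q$ admit such a projection. They settled the case in which $Q$ has a non-degenerate vertex. We answer the question for all pointed polyhedra, in a sharp quantitative form. For $m>n\ge3$, every pointed $m$-dimensional polyhedron has an $n$-dimensional projection with at least as many non-inherited circuits as any pointed $n$-dimensional projection of the orthant $\mathbb R^m_{\ge0}$. We compute this extremal number for $m=n+1$, where it is $(1-o(1))2^n$, and show that it is $\binom mn^{\Theta(n)}$ for $m\ge n+2$. We also show that an extension with $\Theta(n^2)$ circuits can give rise to $n^{(1+o(1))n^2}$ circuits and no more; the previous lower bound was $2^{\Omega(n)}$. Finally, we prove that every pointed polyhedron has an extension from which it inherits only its edge directions, and we characterize inheritance under generic projections.

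## 1 Introduction

An extended formulation describes a polyhedron $P$ as the linear image of another polyhedron $Q$, called an *extension* of $P$. An extension can have far fewer facets than $P$, which makes it a standard tool in combinatorial optimization [9]. The *circuits* of a polyhedron [8] form a finite set of directions that includes those of its edges. Walks along circuits relax the edge walks of the Simplex method [3], and the resulting diameter was recently shown to be strongly polynomial [7].

Each edge direction of $P$ comes from an edge direction of $Q$. Borgwardt and Brugger [2] discovered that the corresponding statement for circuits is false. This paper studies how widespread the failure is:

> *Given an arbitrary polyhedron $Q$, how many new circuits can a projection of $Q$ have?*

We review the earlier results in Section 1.1, fix terminology in Section 1.2, and state our theorems in Section 1.3.

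### 1.1 Motivation

The circuits of an extension are often easy to describe, so one would like to obtain the circuits of $P$ by projecting them. Theorem 1 of [2] rules this out in general. For all $m>n\ge3$, it gives an $m$-dimensional $Q$ with an $n$-dimensional image $P$ that has circuits other than its edge directions and inherits none of them. Here $Q$ is a simplex or an orthant, and $P$ is a particular polyhedron with at most $n+2$ facets.

The same paper generalizes these examples in three ways that concern us.

- If $\dim Q\ge4$ and $Q$ has a non-degenerate vertex, then some projection of $Q$ has at least one non-inherited circuit [2, Theorem 5]. This partially answers their question (Q3), which asks for the polyhedra all of whose projections inherit their circuits.
- A specially constructed $P\subseteq\mathbb R^n$ has $2^{\Omega(n)}$ circuits and an extension with $O(n^2)$ circuits [2, Theorem 2].
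- For any pointed $P$, any *one* direction that is not an edge direction fails to be inherited from a suitable extension [2, Theorem 6].

We are not aware of later improvements of these statements, and we strengthen all three. The first is proved in [2] by using that the tangent cone at a non-degenerate vertex is an orthant, and then varying the map so as to avoid the finitely many circuits of $Q$. We keep both ideas. The additional step is to show that every pointed tangent cone is, for this purpose, at least as good as an orthant.

### 1.2 Notation and Definitions

For a nonempty convex set $F$, let $\operatorname{lin}F$ be the linear span of $F-F$. Faces are nonempty, and a polyhedron is a face of itself. We write $O_m=\mathbb R^m_{\ge0}$ and $[r]=\{1,\dots,r\}$, and $e_i$ denotes a unit vector. We use standard facts on polyhedra and zonotopes freely; see [10].

*Circuits.* Let $P$ be a pointed polyhedron, described within its affine hull by an irredundant system $Bx\le b$. A *circuit* of $P$ is a line $\mathbb Rg$ such that $Bg$ has inclusion-minimal support among all $g\in\operatorname{lin}P\setminus\{0\}$. Thus we count circuits up to scaling. The finite set of circuits is denoted by $\mathcal C(P)$.

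Equivalently, the circuits are the lines that are intersections of spaces $\operatorname{lin}F$ for faces $F$ of $P$. If $P\subseteq\mathbb R^n$ is full-dimensional, each circuit is the intersection of $n-1$ hyperplanes $\operatorname{lin}G$ for facets $G$. The circuits of $O_m$ and of $[0,1]^m$ are the coordinate axes. An *edge direction* is a line $\operatorname{lin}F$ for a bounded or unbounded edge $F$.

*Inheritance.* Let $Q$ be pointed. A linear map $\pi$ into $\mathbb R^n$ is *admissible* for $Q$ if $P=\pi(Q)$ is pointed and $n$-dimensional. A circuit of $P$ is *inherited* if it equals $\pi(\ell)$ for some $\ell\in\mathcal C(Q)$. Let $\nu(Q,\pi)$ be the number of non-inherited circuits of $P$, and put
$$\nu_n(Q)=\max_{\pi\text{ admissible}}\nu(Q,\pi),\qquad \nu(m,n)=\nu_n(O_m).$$
Every face $F$ of $P$ is the image of the face $\widehat F=Q\cap\pi^{-1}(F)$ of $Q$. So the number of facets of $P$ is bounded in terms of $Q$, and the maximum is finite. It is invariant under affine isomorphisms of $Q$.

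### 1.3 Contributions and Outline

Our main result says that every pointed polyhedron yields counterexamples in every possible dimension, with exponentially many non-inherited circuits, and that the orthant is the extremal case.

**Theorem 1.** *Let $m>n\ge3$. Every pointed polyhedron $Q$ of dimension $m$ satisfies*
$$\nu_n(Q)\ \ge\ \nu(m,n)\ \ge\ \nu(n+1,n)\ =\ 2^n-2^{\lfloor (n+1)/2\rfloor}-2^{\lceil (n+1)/2\rceil}+2\ \ge\ 2^{n-2}.$$

The first inequality is attained by $Q=O_m$. For $m=n+1$, the bound is asymptotically sharp for polytopes too, since $\nu_n([0,1]^{n+1})<2^n$. In particular, we obtain the answer to (Q3) for pointed polyhedra.

**Corollary 1.** *Let $Q$ be a pointed polyhedron. Every pointed linear image of $Q$ inherits all its circuits from $Q$ if and only if $\dim Q\le3$.*

Next, we determine the growth of the extremal function.

**Theorem 2.** *Let $m>n\ge3$ and $E=(n-1)\lfloor (n-1)/2\rfloor$. Then*
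$$\Big(\frac{m}{16n}\Big)^{E}\le\nu(m,n)\le\Big(\frac{22m}{n}\Big)^{E}.$$
*If $m\ge n+2$, then $\log\nu(m,n)=\Theta\big(n\log\binom mn\big)$, with absolute constants.*

For example, every pointed polyhedron of dimension $n+2$ has a projection with $n^{\Omega(n)}$ non-inherited circuits. The same counting method gives the largest possible gap between the numbers of circuits of $P$ and $Q$.

**Theorem 3.** *Let $n\ge3$ and $N\ge2n-2$. If a pointed polyhedron has at most $N$ circuits, then each of its pointed $n$-dimensional images has at most $\big(\frac{eN}{n-1}\big)^{(n-1)^2}$ circuits. The cube $[0,1]^N$ has an $n$-dimensional image with at least $\big\lfloor\frac N{2n-2}\big\rfloor^{(n-1)^2}$ circuits.*

For $N=\Theta(n^2)$, both bounds are $n^{(1+o(1))n^2}$, compared with $2^{\Omega(n)}$ in [2].

Theorem 1 allows any $Q$. If we prescribe $P$ instead, the conclusion of [2, Theorem 1] that only edge directions are inherited can always be achieved, with an extension whose dimension depends on $P$.

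**Theorem 4.** *Every pointed $n$-dimensional polyhedron $P\subseteq\mathbb R^n$ has a pointed extension from which it inherits exactly its edge directions. If $P$ is a polytope, the extension can be chosen to be a polytope.*

Finally, the concluding section of [2] asks for conditions on the combination of $P$, $Q$ and $\pi$ that guarantee inheritance. We give a sufficient condition that is also necessary for almost all maps.

**Theorem 5.** *Let $Q\subseteq\mathbb R^m$ be pointed and full-dimensional, let $\pi\colon\mathbb R^m\to\mathbb R^n$ be admissible with $n\ge3$, and let $P=\pi(Q)$. If there is an affine map $\sigma\colon P\to Q$ with $\pi\circ\sigma=\mathrm{id}_P$, then all circuits of $P$ are inherited. The converse holds for all $\pi$ outside a set of measure zero.*

Section 2 collects the tools. We prove Theorems 1 to 3 in Section 3, and Theorems 4 and 5 in Section 4.

## 2 Preliminaries

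We start with a standard spanning property.

**Lemma 1.** *Let $P$ be pointed, and let $U$ be an intersection of spaces $\operatorname{lin}F$ for faces $F$ of $P$. Then $U$ is spanned by circuits of $P$.*

*Proof.* Since $P$ is pointed, some $\dim U$ rows of $B$ restrict to a basis of the dual space $U^*$. Each vector of the dual basis spans the intersection of $U$ with $\dim U-1$ spaces $\operatorname{lin}G$ for facets $G$. Hence it spans a circuit. ∎

As $\operatorname{lin}F=\pi(\operatorname{lin}\widehat F)$, Lemma 1 shows in particular that edge directions are always inherited.

Let $Q\subseteq\mathbb R^m$ be pointed and full-dimensional. Let $\mathcal L$ be the finite family consisting of its circuits and the spaces $\operatorname{lin}F$ for its faces. We call $\pi\colon\mathbb R^m\to\mathbb R^n$ *generic* for $Q$ if
$$\dim\pi(U+V)=\min\{n,\dim(U+V)\}\qquad\text{for all }U,V\in\mathcal L.$$
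The non-generic maps lie in the zero set of a nonzero polynomial, so they have measure zero. For generic maps, inheritance can be read off from the lifted facets.

**Lemma 2.** *Let $\pi$ be admissible for $Q$, and let $\ell=\bigcap_i\operatorname{lin}G_i$ be a circuit of $P=\pi(Q)$, where the $G_i$ are facets. Put $L=\bigcap_i\operatorname{lin}\widehat G_i$.*

1. *If $\pi(L)\ne\{0\}$, then $\ell$ is inherited.*
2. *If $\pi$ is generic and $G$ is a facet of $P$, then $\pi$ maps $\operatorname{lin}\widehat G$ isomorphically onto $\operatorname{lin}G$. Every circuit of $Q$ that is mapped into $\operatorname{lin}G$ lies in $\operatorname{lin}\widehat G$.*
3. *If $\pi$ is generic, then $\ell$ is inherited if and only if $L\neq\{0\}$.*

*Proof.* We have $\pi(L)\subseteq\ell$, and $L$ is spanned by circuits of $Q$. This gives (1).

The space $\pi(\operatorname{lin}\widehat G)=\operatorname{lin}G$ has dimension $n-1<n$, so genericity gives $\dim\operatorname{lin}\widehat G=n-1$. If $\ell'\in\mathcal C(Q)$ and $\pi(\ell')\subseteq\operatorname{lin}G$, the same argument gives $\dim(\ell'+\operatorname{lin}\widehat G)=n-1$. This proves (2). Statement (3) follows from (1) and (2). ∎

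Our last tool says that a piece of each facet of a cone survives a small perturbation of the generators.

**Lemma 3.** *Let $w_1,\dots,w_s$ be nonzero vectors that generate a pointed $n$-dimensional cone $R\subseteq\mathbb R^n$. Let $w_{k,j}\to w_j$ as $k\to\infty$, and let $R_k=\operatorname{cone}\{w_{k,1},\dots,w_{k,s}\}$. After passing to a subsequence, all $R_k$ are pointed and $n$-dimensional, and the following holds. For each facet $G$ of $R$, there are a set $J(G)\subseteq[s]$ and facets $G_k$ of $R_k$ such that*

- *the vectors $w_j$, $j\in J(G)$, lie in $G$ and form a basis of $\operatorname{lin}G$;*
- *the vectors $w_{k,j}$, $j\in J(G)$, lie in $G_k$ and form a basis of $\operatorname{lin}G_k$.*

*Proof.* Choose $h$ with $h^\top w_j>1$ for all $j$. For large $k$, the vectors $w_{k,j}$ span $\mathbb R^n$ and satisfy $h^\top w_{k,j}\ge1$. Thus $R_k$ is pointed and $n$-dimensional, and the coefficients in any nonnegative representation $x=\sum_j\lambda_jw_{k,j}$ are at most $h^\top x$. In particular, a point outside $R$ lies outside $R_k$ for all large $k$.

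Fix a facet $G$. Choose $x\in G$ that is not in the span of any $n-2$ of the $w_j$. The point $x$ is a limit of points of the $R_k$, and there are points outside $R$ arbitrarily close to $x$. Hence there are boundary points $x_k$ of $R_k$ with $x_k\to x$.

By Carathéodory's theorem, $x_k=\sum_{j\in J}\lambda_{k,j}w_{k,j}$, where $\lambda_{k,j}\ge0$, $|J|\le n-1$, and the vectors involved lie in one facet $G_k$ of $R_k$. Along a subsequence, $J$ is constant and the coefficients converge, so $x=\sum_{j\in J}\lambda_jw_j$. By the choice of $x$, we have $|J|=n-1$, these $w_j$ are independent, and all $\lambda_j$ are positive. Since $G$ is a face containing $x$, it contains these $w_j$. The vectors $w_{k,j}$, $j\in J$, are independent for large $k$. Set $J(G)=J$, and repeat for the other facets. ∎

In this situation $\operatorname{lin}G_k\to\operatorname{lin}G$. So if $\ell=\bigcap_{i=1}^{n-1}\operatorname{lin}G^i$ is a circuit of $R$, then for large $k$,
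$$\ell_k:=\bigcap_{i=1}^{n-1}\operatorname{lin}G^i_k\ \text{ is a circuit of }R_k,\qquad\text{and}\quad \ell_k\to\ell. \tag{1}$$

## 3 Counterexamples from Arbitrary Polyhedra

We first analyze the orthant and then transfer its non-inherited circuits to an arbitrary pointed polyhedron. Afterwards we count them.

### 3.1 Projections of the Orthant

A circuit of $\pi(O_m)$ is inherited exactly when it is spanned by a column $\pi(e_i)$. Repeating a column changes neither the image nor the inherited circuits. Therefore $\nu(m,n)$ is nondecreasing in $m$.

**Lemma 4.** *There is a nonempty open set $\Omega$ of maps $\pi$ that are admissible for $O_m$, have no zero column, and satisfy $\nu(O_m,\pi)=\nu(m,n)$.*

*Proof.* Take a maximizer $\pi$, and replace its zero columns by copies of a nonzero column. We claim that a neighborhood of $\pi$ has the required properties.

Otherwise, there are maps $\pi_k\to\pi$ that all fail to have them. Apply Lemma 3 to the columns. Along a subsequence, the $\pi_k$ are admissible and have no zero column. A non-inherited circuit $\ell$ of $\pi(O_m)$ differs from all the lines $\mathbb R\pi(e_i)$. So for large $k$, the circuit $\ell_k$ in (1) differs from all the lines $\mathbb R\pi_k(e_i)$. Distinct $\ell$ give distinct $\ell_k$ for large $k$. Thus $\pi_k$ is a maximizer, a contradiction. ∎

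When one dimension is lost, the circuits correspond to cuts in a complete bipartite graph, as they do for dual transportation polyhedra [3].

**Lemma 5.** *For $n\ge3$, we have $\nu(n+1,n)=\frac12\big(2^{\lfloor (n+1)/2\rfloor}-2\big)\big(2^{\lceil (n+1)/2\rceil}-2\big)\ge2^{n-2}$.*

*Proof.* Let $\pi$ be admissible with kernel $\mathbb Rz$, and identify its target with $\mathbb R^{n+1}/\mathbb Rz$. After scaling the coordinates by positive factors, $z\in\{0,\pm1\}^{n+1}$. Let $I_+,I_-,I_0$ be the corresponding index sets, and put $a=|I_+|$ and $b=|I_-|$.

If $\min\{a,b\}=0$, pointedness forces a zero column. If $\min\{a,b\}=1$, one column is a sum of others. In both cases $R=\pi(O_{n+1})$ is simplicial, and all its circuits are inherited.

Now let $a,b\ge2$. Every such $z$ gives an admissible map, since it is orthogonal to a positive vector. The dual cone of $R$ is $\{\alpha\ge0:\alpha^\top z=0\}$. Its extreme rays are generated by $e_i+e_j$ for $i\in I_+$, $j\in I_-$, and by $e_l$ for $l\in I_0$. After we reverse the signs of the coordinates in $I_-$, the vector $z$ becomes the indicator vector of $I_+\cup I_-$, and the facets of $R$ are given by
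$$p_i\ge p_j\quad(i\in I_+,\ j\in I_-),\qquad p_l\ge0\quad(l\in I_0).$$

Set some of these inequalities to equality. Those of the first kind form a spanning subgraph of the complete bipartite graph on $I_+\cup I_-$. Modulo $z$, the dimension of the solution space is the number of components of this subgraph, minus one, plus the number of unconstrained $l\in I_0$. Hence the circuits are the lines $\mathbb Re_l$ for $l\in I_0$, together with one line for each partition of $I_+\cup I_-$ into two connected parts. That line is spanned by the indicator vector of either part.

Such a circuit is inherited exactly when one part is a singleton. In all other cases, both parts meet both $I_+$ and $I_-$. Therefore
$$\nu(O_{n+1},\pi)=\tfrac12(2^a-2)(2^b-2).$$
Subject to $a+b\le n+1$, this is largest when $a+b=n+1$ and $|a-b|\le1$. The last inequality of the lemma follows from $2^a-2\ge2^{a-1}$ for $a\ge2$. ∎

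A similar computation applies to the cube $[0,1]^{n+1}$. After scaling the coordinates by nonzero factors, $z$ is a $0/1$ vector with support $I$. The hyperplanes spanned by the columns are $p_i=p_j$ for distinct $i,j\in I$, and $p_l=0$ for $l\notin I$. So the image has $2^{|I|-1}-1+(n+1-|I|)<2^n$ circuits, as claimed in Section 1.3.

### 3.2 Transfer to Arbitrary Polyhedra

The next lemma turns a tangent cone into an orthant in the limit. Degenerating convex cones by diverging linear maps is a classical technique of convex projective geometry that goes back to Benzécri [1]; see also [5].

**Lemma 6.** *Let $Q\subseteq\mathbb R^m$ be a full-dimensional polyhedron with vertex $0$. There are invertible linear maps $T_k$ and points $v_1,\dots,v_m\in Q$ such that $T_k(Q)\subseteq O_m$ and $k^{-i}T_k(v_i)\to e_i$ for all $i\in[m]$.*

*Proof.* Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_m=Q$ with $\dim F_i=i$, and points $v_i\in F_i\setminus F_{i-1}$. Let $a_i^\top y\ge0$ be a valid inequality that defines $F_{i-1}$, scaled so that $a_i^\top v_i=1$. Then $a_j^\top v_i=0$ for $j>i$, so the $a_i$ are independent. Define
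$$T_k(y)=(k\,a_1^\top y,\ k^2a_2^\top y,\ \dots,\ k^ma_m^\top y).$$
This map is invertible and sends $Q$ into $O_m$. Moreover, $k^{-i}T_k(v_i)=e_i+\sum_{j<i}k^{j-i}(a_j^\top v_i)\,e_j\to e_i$. ∎

We can now prove the main theorem. The point is that the criterion for non-inheritance in Lemma 2(3) is stable under perturbation, and involves no facets other than those that determine the circuit.

*Proof of Theorem 1.* By Lemma 5 and monotonicity, it remains to show $\nu_n(Q)\ge\nu(m,n)$. We may assume that $Q\subseteq\mathbb R^m$ is full-dimensional with vertex $0$. Take $T_k$ and $v_1,\dots,v_m$ from Lemma 6, and put $Q_k=T_k(Q)$.

Add nonzero points $v_{m+1},\dots,v_s\in Q$ so that $v_1,\dots,v_s$ generate the polyhedral cone $\operatorname{cone}(Q)$. Let
$$u_{k,j}=T_k(v_j)/\|T_k(v_j)\|_1.$$
Along a subsequence, $u_{k,j}\to u_j\in O_m\setminus\{0\}$ for all $j$, and $u_j=e_j$ for $j\le m$.

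A countable union of null sets is null. So we can choose $\pi$ in the set $\Omega$ of Lemma 4 that is generic for $O_m$ and for every $Q_k$. Put $R=\pi(O_m)$ and $P_k=\pi(Q_k)$. Since $0\in P_k\subseteq R$, the polyhedron $P_k$ is pointed with vertex $0$. It is $n$-dimensional because $\pi$ is surjective.

The vectors $w_j=\pi(u_j)$ generate $R$. They are nonzero, since $R$ is pointed and $\pi$ has no zero column. The vectors $w_{k,j}=\pi(u_{k,j})$ generate $R_k=\operatorname{cone}(P_k)$, the tangent cone of $P_k$ at $0$. Apply Lemma 3. For a facet $G$ of $R$, the set $F_k=G_k\cap P_k$ is a facet of $P_k$ with $\operatorname{lin}F_k=\operatorname{lin}G_k$. We claim that the lifted faces $\widehat F_k\subseteq Q_k$ and $\widehat G\subseteq O_m$ satisfy
$$\operatorname{lin}\widehat F_k\to\operatorname{lin}\widehat G. \tag{2}$$
Both spaces have dimension $n-1$ by Lemma 2(2). For $j\in J(G)$, we have $0,T_k(v_j)\in\widehat F_k$ and $0,u_j\in\widehat G$. So $u_{k,j}\in\operatorname{lin}\widehat F_k$ and $u_j\in\operatorname{lin}\widehat G$. Each of these two families of $n-1$ vectors is independent, because its image under $\pi$ is. Thus a basis of $\operatorname{lin}\widehat F_k$ converges to a basis of $\operatorname{lin}\widehat G$, which proves (2).

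Let $\ell=\bigcap_{i=1}^{n-1}\operatorname{lin}G^i$ be one of the $\nu(m,n)$ non-inherited circuits of $R$. By (1), for large $k$ the space $\ell_k=\bigcap_i\operatorname{lin}F^i_k$ is a circuit of $P_k$, and $\ell_k\to\ell$. Lemma 2(3) gives $\bigcap_i\operatorname{lin}\widehat{G^i}=\{0\}$. It follows that
$$\bigcap_i\operatorname{lin}\widehat{F^i_k}=\{0\}\qquad\text{for all large }k.$$
Indeed, otherwise unit vectors in these intersections would, by (2), accumulate at a unit vector in $\bigcap_i\operatorname{lin}\widehat{G^i}$. By Lemma 2(3), $\ell_k$ is not inherited from $Q_k$.

For large $k$, distinct circuits $\ell$ give distinct circuits $\ell_k$. Hence $\nu(Q,\pi\circ T_k)=\nu(Q_k,\pi)\ge\nu(m,n)$. ∎

*Proof of Corollary 1.* If $\dim Q\ge4$, apply Theorem 1 with $n=3$. The other direction was observed in [2]. If $\dim Q\le3$, a pointed image is either affinely isomorphic to $Q$ under the projection or has dimension at most two. In the latter case all its circuits are edge directions. ∎

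### 3.3 The Number of Non-Inherited Circuits

A polyhedron with many facets has many systems of $n-1$ facet equations. The difficulty is to make these systems define distinct lines. We do so by comparing first derivatives.

**Lemma 7.** *Let $a_1,\dots,a_{n-1}\in\mathbb R^n$ be independent and orthogonal to $c\ne0$. Let $S$ be a finite set. For $i\in[n-1]$ and $s\in S$, let $a_{i,s}(\varepsilon)$ be a polynomial curve with $a_{i,s}(0)=a_i$. Suppose that, for each $i$, the numbers $\delta_{i,s}=a_{i,s}'(0)^\top c$, $s\in S$, are distinct. Then, for all small $\varepsilon>0$, the systems*
$$a_{i,s_i}(\varepsilon)^\top x=0\qquad(i\in[n-1]),$$
*indexed by $(s_1,\dots,s_{n-1})\in S^{n-1}$, define $|S|^{n-1}$ distinct lines.*

*Proof.* Add the equation $c^\top x=c^\top c$. Near $\varepsilon=0$, each system then has a unique solution $x(\varepsilon)$, which is differentiable and satisfies $x(0)=c$. Differentiating gives $a_i^\top x'(0)=-\delta_{i,s_i}$. So different systems have different $x'(0)$, and hence different $x(\varepsilon)$ for small $\varepsilon>0$. ∎

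We describe our cones in dual form. For a full-dimensional polytope $D\subseteq\mathbb R^{n-1}$, let
$$R(D)=\{(x_0,x)\in\mathbb R\times\mathbb R^{n-1}: x_0+v^\top x\ge0\text{ for all vertices }v\text{ of }D\}.$$
This cone is pointed and $n$-dimensional, and the description is irredundant. Its circuits correspond to the affine hyperplanes spanned by vertices of $D$, and its extreme rays correspond to the facets of $D$. If $D$ has at most $m$ facets, then $R(D)$ is an image of $O_m$, so
$$\nu(m,n)\ge|\mathcal C(R(D))|-m. \tag{3}$$

For the rest of this section, let $d=\lfloor(n-1)/2\rfloor$, and fix positive reals $\omega_1,\omega_2,\dots$ that are linearly independent over $\mathbb Q$. The first construction handles large $m$.

**Lemma 8.** *If $m\ge16n$, then $\nu(m,n)\ge(m/(4n))^E$.*

*Proof.* Let $r=\lfloor(m-2)/(3d)\rfloor$. Then $r\ge\frac{2(m-2)}{3n}-1\ge\frac m{2n}\ge8$.

The parabola $\gamma(t)=\big(t(2-t),\,t(t-1)/2\big)$ passes through $(0,0)$, $(1,0)$ and $(0,1)$ at $t=0,1,2$. The derivative of its coordinate sum is $(3-2t)/2$. For small $\varepsilon>0$ and $j\in[d]$, the points
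$$\gamma(p+\varepsilon s\omega_j),\qquad p\in\{0,1,2\},\ s\in[r],$$
are the vertices of a $3r$-gon $D_j$. Let $D=D_1\times\dots\times D_d$, with a further factor $[0,1]$ if $n$ is even. Then $D$ has dimension $n-1$ and at most $3rd+2\le m$ facets.

Each unit vector $e_i\in\mathbb R^{n-1}$ has the form $(\gamma(p_1),\dots,\gamma(p_d))$ with $p_j\in\{0,1,2\}$, followed by a $0$ or $1$ if $n$ is even. For $s\in[r]^d$, replace each $p_j$ by $p_j+\varepsilon s_j\omega_j$. This gives a vertex $v_{i,s}(\varepsilon)$ of $D$. Apply Lemma 7 with $a_{i,s}=(1,v_{i,s})$ and $c=(-1,1,\dots,1)$. For fixed $i$, the numbers
$$\delta_{i,s}=\sum_{j=1}^d\frac{3-2p_j}{2}\,s_j\omega_j$$
are distinct by the choice of the $\omega_j$. Hence $R(D)$ has at least $r^{d(n-1)}=r^E$ circuits.

Since $r\ge8$, we have $m\le3d(r+2)\le dr^2/2\le r^E/2$. Now (3) gives $\nu(m,n)\ge r^E/2\ge(m/(4n))^E$. ∎

The second construction works even when only two dimensions are lost.

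**Lemma 9.** *Let $q=n-1-d$, $t=\min\{m-n,q\}$, and $a=\lfloor q/t\rfloor$. Then $\nu(m,n)\ge(a+1)^{(t-1)d}-m$.*

*Proof.* Write $\Delta_k=\operatorname{conv}\{0,e_1,\dots,e_k\}$. Let $D'\subseteq\mathbb R^q$ be a product of $t$ such simplices, each of dimension at least $a$, with total dimension $q$. It has $q+t$ facets, one of which is defined by $y_1\ge0$. At least $(a+1)^{t-1}$ of its vertices satisfy $y_1=1$.

The projective map $y\mapsto y/(1+\sum_i2^iy_i)$ takes $D'$ to a combinatorially equivalent polytope $D''$, which still has a facet $F$ in the hyperplane $y_1=0$. Distinct $0/1$ vectors have distinct denominators. So the set $Y$ of first coordinates of vertices of $D''$ has at least $(a+1)^{t-1}$ elements.

The polytope $D=D''\times\Delta_d$ has dimension $n-1$ and $n+t\le m$ facets. For $\beta\in Y^d$, consider the hyperplane $\{(y,z):y_1=\beta^\top z\}$. It contains $F\times\{0\}$ and, for each $i\in[d]$, a vertex of the form $(v,e_i)$. These points span an affine space of dimension $q-1+d=n-2$. Thus the vertices of $D$ span at least $|Y|^d$ hyperplanes, and (3) applies. ∎

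*Proof of Theorem 2.* The first lower bound follows from Lemma 8 if $m\ge16n$, and from $\nu(m,n)\ge2$ otherwise.

An admissible image of $O_m$ is a cone over an $(n-1)$-polytope with at most $m$ vertices. By McMullen's Upper Bound Theorem [6], such a polytope has at most $2\binom md$ facets. Since $d\ge n/4$, the number of circuits is at most
$$\Big(2\binom md\Big)^{n-1}\le\Big(\frac{2em}d\Big)^E\le\Big(\frac{22m}n\Big)^E.$$
The number of facets is also at most $\binom m{n-1}\le\binom mn^2$. Hence $\log\nu(m,n)\le2n\log\binom mn$.

It remains to prove the matching lower bound for $m\ge n+2$. If $m\ge16n$, it follows from Lemma 8, because $E\ge n^2/6$ and $\log\binom mn\le n\log(em/n)$.

So let $k=m-n$ satisfy $2\le k<15n$, and let $n$ be sufficiently large. In Lemma 9 we have $q\ge n/3$, and therefore
$$t\ge\max\{2,\ k/45\},\qquad a+1\ge\max\{2,\ q/k\}\ge\max\{2,\ m/(48k)\}.$$
Consequently,
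$$(t-1)\,d\,\log(a+1)=\Omega\big(nk\log(em/k)\big)=\Omega\Big(n\log\binom mn\Big).$$
The term $(a+1)^{(t-1)d}$ is at least $2^d\ge2m$, so subtracting $m$ loses at most a factor of two. Only finitely many pairs $(m,n)$ remain, and they satisfy $\nu(m,n)\ge2$. ∎

*Proof of Theorem 3.* Let $Q$ have at most $N$ circuits, and let $G$ be a facet of a pointed $n$-dimensional image. By Lemma 1, $\operatorname{lin}G=\pi(\operatorname{lin}\widehat G)$ is spanned by the images of $n-1$ circuits of $Q$. So there are at most $\binom N{n-1}$ such hyperplanes, and at most $\binom N{n-1}^{n-1}\le\big(\frac{eN}{n-1}\big)^{(n-1)^2}$ circuits.

For the lower bound, let $r=\lfloor N/(2n-2)\rfloor$. Consider the $n$-dimensional zonotope generated by the vectors
$$e_j+(p+\varepsilon s\omega_j)\,e_n,\qquad j\in[n-1],\ p\in\{0,1\},\ s\in[r].$$
It has at most $N$ generators, so it is an image of $[0,1]^N$. Every hyperplane spanned by generators is parallel to a facet.

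Given $i\in[n-1]$ and $s\in[r]^{n-1}$, choose for each $j$ the generator with parameter $s_j$, taking $p=1$ if $j=i$ and $p=0$ otherwise. These $n-1$ generators span the hyperplane with normal vector
$$a_{i,s}(\varepsilon)=e_i-e_n+\varepsilon\sum_{j=1}^{n-1}s_j\omega_je_j.$$
Lemma 7 applies with $c=(1,\dots,1)$ and $\delta_{i,s}=\sum_js_j\omega_j$. It gives $r^{(n-1)^2}$ circuits. ∎

## 4 The Role of the Image and the Projection Map

So far, we fixed the extension and chose the map. We now fix the image, and then describe what happens for a typical map.

### 4.1 Inheritance of Edge Directions Only

We use the slack form of an extended formulation, due to Yannakakis [9] (see also [4]). Its columns are chosen at random, subject only to the zero patterns of the slack vectors of the vertices.

*Proof of Theorem 4.* Let $P=\{x:Bx\le b\}$ be an irredundant description with $f$ rows. For a vertex $v$, let $I_v$ be the support of $b-Bv$, and let $U_v=\operatorname{span}\{e_i:i\in I_v\}\subseteq\mathbb R^f$.

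For each pair $j=(v,i)$ with $i\in I_v$, write $v(j)=v$ and set $t_j=e_i+\eta\,\xi_j$. Here the $\xi_j$ are independent, and $\xi_j$ is uniform in $U_v\cap[0,1]^f$. The vector $b-Bv$ is strictly positive on $I_v$. So for small fixed $\eta>0$, it is a nonnegative combination of the $t_j$ with $v(j)=v$.

A proper subspace of $U_{v(j)}$ contains $t_j$ with probability zero. By independence, we can therefore fix the $t_j$ so that, for every $\ell\in\mathcal C(P)$, every set $J'$ of pairs, and every $j\notin J'$,
$$t_j\in B\ell+\operatorname{span}\{t_h:h\in J'\}\quad\Longrightarrow\quad U_{v(j)}\subseteq B\ell+\operatorname{span}\{t_h:h\in J'\}. \tag{4}$$

Let $T$ be the matrix with columns $t_j$. Let $r_1,\dots,r_q$ generate the extreme rays of the recession cone of $P$; each spans an edge direction of $P$. Define
$$Q=\{(x,y,z):Bx+Ty=b,\ y\ge0,\ z\ge0\},\qquad\pi(x,y,z)=x+\sum_iz_ir_i.$$
Since $T\ge0$, every feasible $x$ lies in $P$. Every vertex of $P$ occurs as a feasible $x$. Thus $\pi(Q)=P$. The polyhedron $Q$ is pointed because $B$ is injective. If $P$ is bounded, then so is $Q$, since the columns of $T$ are nonnegative and nonzero.

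Suppose that $(g,y,z)$ spans a circuit of $Q$ whose image is a circuit of $P$. We show that the image is an edge direction. The space $\operatorname{lin}F$ of any face $F$ of $Q$ is obtained from the equations $Bg'+Ty'=0$ by setting some coordinates of $(y',z')$ to zero. Hence
$$\{(g',y',z'):Bg'+Ty'=0,\ \operatorname{supp}(y',z')\subseteq\operatorname{supp}(y,z)\}=\mathbb R\,(g,y,z). \tag{5}$$
If some $z_i\ne0$, this line contains $(0,0,e_i)$, and its image is the edge direction $\mathbb Rr_i$.

So let $z=0$. Then $\ell=\mathbb Rg$ is a circuit of $P$, and $J=\operatorname{supp}y$ is nonempty. Put $U=\operatorname{span}\{t_j:j\in J\}$. By (5),
$$\{x:Bx\in U\}=\ell.$$
For each $j\in J$, the equation $Bg=-\sum_{h\in J}y_ht_h$ with $y_j\ne0$ shows that $U=B\ell+\operatorname{span}\{t_h:h\in J\setminus\{j\}\}$. So (4) gives $U_{v(j)}\subseteq U$. As $t_j\in U_{v(j)}$, we conclude that $U=\sum_{j\in J}U_{v(j)}$.

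In other words, $U$ consists of the vectors that vanish on the rows that are tight at all the vertices $v(j)$, $j\in J$. These are exactly the rows that are tight on the smallest face $F$ of $P$ containing those vertices. Therefore $\ell=\{x:Bx\in U\}=\operatorname{lin}F$, and $F$ is an edge. Conversely, all edge directions are inherited by Lemma 1. ∎

### 4.2 Inheritance under Generic Maps

For a generic map, each facet of $P$ has a unique lift to $Q$. We show that inheritance forces all these lifts into one $n$-dimensional affine space.

*Proof of Theorem 5.* Suppose that $\sigma$ exists, and let $\sigma_0$ be its linear part. For each facet $G$ we have $\sigma(G)\subseteq\widehat G$, so $\sigma_0(\operatorname{lin}G)\subseteq\operatorname{lin}\widehat G$. For any circuit $\ell$ of $P$, the space $L$ of Lemma 2 thus contains $\sigma_0(\ell)$. By Lemma 2(1), $\ell$ is inherited.

Conversely, let $\pi$ be generic, and suppose that all circuits are inherited. For each facet $G$, let $\sigma_G\colon\operatorname{lin}G\to\operatorname{lin}\widehat G$ be the inverse of $\pi$ given by Lemma 2(2).

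Let $G,H$ be facets, and let $g\in\operatorname{lin}G\cap\operatorname{lin}H$ span a circuit. Write $g=\pi(g')$, where $g'$ spans a circuit of $Q$. By Lemma 2(2), $\sigma_G(g)=g'=\sigma_H(g)$. Lemma 1 now gives
$$\sigma_G=\sigma_H\quad\text{on }\operatorname{lin}G\cap\operatorname{lin}H. \tag{6}$$

Since $P$ is pointed, it has facets $G_1,\dots,G_n$ with independent normals. Choose a basis $g_1,\dots,g_n$ of $\mathbb R^n$ with $g_j\in\bigcap_{i\ne j}\operatorname{lin}G_i$. Define a linear map $\sigma_0$ by $\sigma_0(g_j)=\sigma_{G_i}(g_j)$ for any $i\neq j$. By (6), it is well defined and agrees with $\sigma_{G_i}$ on $\operatorname{lin}G_i$.

Let $G$ be any facet. The spaces $\operatorname{lin}G\cap\operatorname{lin}G_i$ have codimension at most one in $\operatorname{lin}G$, and their intersection is trivial. As $\dim\operatorname{lin}G\ge2$, they span $\operatorname{lin}G$. Hence (6) shows that $\sigma_G=\sigma_0$ on $\operatorname{lin}G$.

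It follows that $y\mapsto y-\sigma_0(\pi(y))$ is constant on each $\widehat G$. If two facets meet, then so do their lifts, and the two constants agree. The boundary of $P$ is connected, because every facet contains a vertex and the graph of $P$ is connected. So all the constants equal one vector $y_0$.

The affine map $\sigma(x)=y_0+\sigma_0(x)$ therefore sends every boundary point $x$ of $P$ to a point of $Q\cap\pi^{-1}(x)$. A pointed polyhedron of dimension at least two is the convex hull of its boundary. Thus $\sigma(P)\subseteq Q$ and $\pi\circ\sigma=\mathrm{id}_P$. ∎

## 5 Final Remarks

No pointed polyhedron of dimension at least four passes on all circuits to all its pointed projections. The number of new circuits that can be guaranteed from the dimension alone is exactly the number attained by the orthant.

Two quantitative questions remain. The first is the exact value of $\nu(m,n)$ for general $m\ge n+2$; already for $m=n+2$, we do not know the constant in the exponent of $n^{\Theta(n)}$. The second is the smallest possible dimension of the extension in Theorem 4, for which our construction uses one variable for each non-incident pair of a vertex and a facet.
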